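# When are $k^2$ measurements needed? Nearly sharp bounds for Bayesian recovery with generative priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adcock and Huang proved that posterior sampling recovers a signal drawn from a Lipschitz generative prior using about $\mu k$ random rows of an orthogonal matrix, where $k$ is the latent dimension and $\mu$ is the coherence. Since $\mu\ge k$ for nondegenerate generators, this bound is quadratic in $k$, and they asked whether this bottleneck can be removed. We determine how far it can. For generators of bi-Lipschitz distortion $K$ and relative accuracy $\epsilon$, the sample complexity is $\mu\min\{k,K^2,\epsilon^{-2}\}$, up to a squared logarithm. The lower bound holds for every estimator, without noise, for a ReLU network with one hidden layer of width $8k$. A deeper network gives the same bound, up to logarithms, for all adaptive choices of rows. The upper bound is attained by posterior sampling. It removes the bottleneck for every well-conditioned generator, although we show that worst-case recovery can still require $k^2$ measurements for such generators.

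## 1 Introduction

Many imaging devices observe a signal $x^*\in\mathbb R^n$ through some of its coefficients in a fixed orthonormal basis. Let $U$ be an orthogonal matrix, let $S\subseteq[n]$ contain each index independently with probability $m/n$, and let $U_S$ consist of the rows indexed by $S$. The data are

$$y=Ax^*+e,\qquad A=\sqrt{n/m}\,U_S,\qquad e\sim\mathcal N\big(0,\tfrac{\sigma^2}{m}I\big).\tag{1.1}$$

The signal is drawn from a distribution $\mathcal R$. We model it by a generative prior $\mathcal P=G\sharp\mathcal N(0,I_k)$, where $G:\mathbb R^k\to\mathbb R^n$, and recover it by drawing $\hat x\sim\mathcal P(\cdot\,|\,y,A)$.

Adcock and Huang [1] showed that this succeeds when $m\gtrsim\mu k$, up to logarithms. Even at the best coherence $\mu\approx k$, their condition asks for $k^2$ measurements, whereas about $k$ Gaussian measurements suffice. They leave the removal of this *quadratic bottleneck* open, and also propose studying nonuniform sampling [1, §4.1 and §5]. This paper answers the following question: *for which classes of generators is the extra factor $k$ necessary, and can a better choice of rows avoid it?*

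### 1.1 Overview

The answer involves three parameters.

**(i) Coherence.** For all $z,z'\in\mathbb R^k$,
$$n\,\|U(G(z)-G(z'))\|_\infty^2\le\mu\,\|G(z)-G(z')\|^2 .$$

**(ii) Distortion.** For some $L>0$ and $K\in[1,\infty]$, and all $z,z'$,
$$(L/K)\|z-z'\|\le\|G(z)-G(z')\|\le L\|z-z'\| .$$
The case $K=\infty$ is the class of all $L$-Lipschitz generators considered in [1].

**(iii) Accuracy.** We seek error at most $\epsilon L\sqrt k$. Since $\mathbb E\|G(Z)-G(0)\|^2\le L^2k$, we call $\epsilon$ the relative accuracy.

Throughout, $C$ and $c$ are positive universal constants whose values may change.

**Theorem 1.1 (Simplified main result).** *Let $\mathcal R=\mathcal P$, $\mu\ge12k$ and $M:=\min\{k,K^2,\epsilon^{-2}\}\ge C$.*

*(a) Suppose that $C\mu M\log^2(\mu/\epsilon)\le m\le n$ and $0<\sigma\le c\epsilon L\sqrt k$. For every $G$ satisfying (i) and (ii), posterior sampling has error at most $\epsilon L\sqrt k$ with probability at least $0.9$.*

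*(b) Suppose that $m\le c\mu M$ and $n\ge\mu M$. For every $U$, there is a ReLU network $G$ satisfying (i) and (ii) for which every estimator has error greater than $\epsilon L\sqrt k$ with probability at least $0.9$. This holds even when $\sigma=0$.*

### 1.2 Examples

Take $\mu=12k$, which is the smallest possible order of the coherence.

*Ill-conditioned generators.* Theorem 3.1 with $K=\sqrt k$ gives a network with one hidden layer of width $8k$ that requires $\Omega(k^2)$ measurements. Theorem 3.2 gives a network that requires $k^2/\operatorname{polylog}(k)$ measurements however the rows are chosen.

*Well-conditioned generators.* If $K=O(1)$, then $O(k\log^2(k/\epsilon))$ measurements suffice. No assumption is made on the architecture or the weights.

*Moderate accuracy.* For an arbitrary Lipschitz generator and fixed $\epsilon$, $O(k\log^2k)$ measurements suffice.

### 1.3 Significance

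**1.** The bound $\mu k$ of [1] cannot be improved in general, even for shallow networks of optimal coherence.

**2.** Variable-density and adaptive sampling improve the worst case over generators by at most logarithmic factors.

**3.** The factor $k$ can be replaced by $K^2$, and the exponent $2$ is optimal throughout the range $C\le K\le\sqrt k$.

**4.** This gain is specific to the Bayesian problem. For one and the same generator, Bayesian recovery can take nearly linearly many measurements while worst-case recovery takes quadratically many (Proposition 4.1).

### 1.4 Related work

Compressed sensing with generative models began with [2], and its Bayesian theory with [3]. Berk et al. [4] introduced a coherence parameter for subsampled isometries, obtained a quadratic bound, and asked whether it can be improved. Better bounds are known for networks with Gaussian weights [5].

Nonuniform sampling replaces $\mu$ by a sum of local coherences. See [6, 7] for the deterministic setting and [8] for posterior sampling. These conditions are still a product of a coherence term and a complexity term, and both are at least of order $k$ for accurate recovery with a bi-Lipschitz generator. The lower bounds of [9, 10] apply to general linear measurements, so they are nearly linear in $k$ and cannot detect the bottleneck.

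Like [9, 10], our lower bounds use a ReLU network to encode many discrete signals. The difficulty here is to keep *every* secant incoherent while controlling the distortion. For this we use sparse parity checks [11], the unique-neighbour argument [12], and the interpolation weights of the Lovász extension [13].

The upper bound draws on several known ideas. Decomposing a measure through a Gaussian channel is the information-theoretic form of Eldan's stochastic localization [14]. Telescoping information over revealed coordinates is the idea behind the pinning lemma [15], and mutual information controls Bayesian risk in [16]. Chaining mutual information over scales appears in [17]. Our additional step is to bound the information at each scale by the current error, which yields exponential decay. We also use the idea of boosting [18], and the observation of [19] that posterior sampling is within a factor of two of any estimator.

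## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $B_r$ for the centred ball of radius $r$, and $W_p$ for the Wasserstein distance. Scalar functions act on vectors entrywise. Networks may have biases, and estimators may be randomized. Mutual information $I$ is measured in nats, and $\operatorname{mmse}(X|\mathcal F)=\mathbb E\|X-\mathbb E[X|\mathcal F]\|^2$.

### 2.2 Coherence

The support of $\mathcal P$ is the closure of the range of $G$. Thus the least $\mu$ in (i) is exactly the coherence $\mu(U;D)$ of [1], with $D=\operatorname{supp}\mathcal P-\operatorname{supp}\mathcal P$.

If $K<\infty$, then $\mu\ge k$. Indeed, at a point of differentiability the tangent space has dimension $k$ and consists of limits of rescaled secants. Every $k$-dimensional subspace has coherence at least $k$ [4, Prop. III.1].

**Theorem 2.1 ([1, §3.2 and §4.1]).** *Let $G$ be $L$-Lipschitz and satisfy (i). Let $\mathcal R=\mathcal P$, $\eta,\sigma>0$ and $\mathrm e^{-k}\le\delta\le1/4$. Then $\mathbb P[\|x^*-\hat x\|\ge34(\eta+\sigma)]\le C\delta$ whenever*
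$$m\ge C\mu\big[k\log(1+5L\sqrt k/\eta)+\log(1/\delta)\big].$$

### 2.3 Standard inequalities

If $f$ is an $s$-Lipschitz function of a standard Gaussian vector, then each of its tails satisfies
$$\mathbb P[\pm(f-\mathbb Ef)>u]\le \mathrm e^{-u^2/(2s^2)}.\tag{2.1}$$
If $N$ is a sum of independent indicators and $\mathbb EN\le u$, then
$$\mathbb P[N\ge2u]\le\mathrm e^{-u/3}.\tag{2.2}$$
If $g$ is a standard Gaussian vector independent of $(Z,\mathcal F)$, then
$$I(Z;Z+sg\,|\,\mathcal F)\le\operatorname{mmse}(Z|\mathcal F)/(2s^2).\tag{2.3}$$
Finally, if $f$ is a function of $(X,\mathcal F)$ with $|f|\le r$, Pinsker's inequality gives
$$\mathbb E\big(\mathbb E[f|\mathcal F,Y]-\mathbb E[f|\mathcal F]\big)^2\le2r^2I(X;Y|\mathcal F).\tag{2.4}$$

## 3 Main results

### 3.1 Lower bounds

**Theorem 3.1 (Uniform sampling).** *Let $C\le K\le\sqrt k$, $\mu\ge12k$ and $n\ge\mu K^2$, and let $U$ be any orthogonal matrix. There is a ReLU network $G$ with one hidden layer of width $8k$ that satisfies (i) and*
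$$\|z-z'\|\le\|G(z)-G(z')\|\le K\|z-z'\|\qquad\text{for all }z,z',\tag{3.1}$$
*and has the following property. If $x^*\sim\mathcal P$, $\sigma=0$ and $m\le c\mu K^2$, then every estimator $\tilde x=\tilde x(y,A)$ satisfies*
$$\mathbb P\big[\|\tilde x-x^*\|\le2^{-10}\sqrt k\big]\le3\mathrm e^{-k/48}.$$

The range of this network lies in an affine space of dimension at most $8k$, so $8k$ well-chosen rows would determine the signal. The next example has no such weakness. An *adaptive scheme* reads coefficients $(Ux^*)_i$ exactly, one at a time, and may choose each index using $G$ and all earlier answers.

**Theorem 3.2 (Arbitrary sampling).** *In the setting of Theorem 3.1, suppose also that $K\ge C\log^6\mu$. There is a ReLU network $G$ satisfying (i) and (3.1) such that, for $x^*\sim\mathcal P$, the output $\tilde x$ of every adaptive scheme that reads at most $c\mu K^2/\log^{18}\mu$ coefficients satisfies*
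$$\mathbb P\big[\|\tilde x-x^*\|\le c\sqrt k/\log^2\mu\big]\le2\exp(-ck/\log\mu).$$

Both bounds persist under noise, since an estimator can add noise itself.

**Remark (The mechanism).** Most rows reveal only the magnitudes of the latent coordinates, a few of their signs, and a few checksums of the signs. The remaining sign information sits in a small set of rows. Flipping one sign would ordinarily produce a very coherent secant. The checksums prevent this: either a checksum changes, which many rows see, or many signs change together.

### 3.2 Upper bound

**Theorem 3.3.** *Let $G$ be $L$-Lipschitz and satisfy (i) with $\mu\ge k$. Let $\eta>0$, $\sigma\ge0$, $1\le K<\infty$ and $\mathrm e^{-k}\le\delta\le1/4$. Suppose that*
$$\|G(z)-G(z')\|\ge(L/K)\|z-z'\|-(\eta+\sigma)\qquad\text{for all }z,z'\in B_{3\sqrt k},\tag{3.2}$$
*and that $W_p(\mathcal R,\mathcal P)\le\delta^{1/p}\sigma/(2\sqrt{mn})$ for some $1\le p\le\infty$. Then posterior sampling satisfies*
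$$\mathbb P\big[\|x^*-\hat x\|\ge210(\eta+\sigma)\big]\le C\delta,$$
*provided that*
$$n\ge m\ge C\mu K^2\lambda^2\log(1/\delta),\qquad\text{where }\lambda=\log\Big[\frac\mu\delta\Big(1+\frac L{\eta+\sigma}\Big)\Big].\tag{3.3}$$

The assumption on $W_p(\mathcal R,\mathcal P)$ is the one made in [1, §3.2].

**Remark (Distortion at a given resolution).** Condition (3.2) ignores scales below the target error and does not require $G$ to be injective. Every $L$-Lipschitz map satisfies it once $K\ge6L\sqrt k/(\eta+\sigma)$.

## 4 Sample complexity estimates

### 4.1 Proof of Theorem 1.1

For (a), let $\delta$ be a small constant and let $\eta=\epsilon L\sqrt k/420\ge\sigma$. Condition (3.2) holds with $\min\{K,2520/\epsilon\}$ in place of $K$, and $\lambda\le C\log(\mu/\epsilon)$. Apply Theorem 3.3 if $M<k$, and Theorem 2.1 if $M=k$.

For (b), apply Theorem 3.1 with $K'=\min\{K,\sqrt k,2^{-10}/\epsilon\}$, which lies between $2^{-10}\sqrt M$ and $\sqrt M$. Multiply the resulting network by $L/K'$. It then satisfies (i) and (ii), and the error threshold becomes $2^{-10}L\sqrt k/K'\ge\epsilon L\sqrt k$. ∎

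### 4.2 Bayesian versus worst-case recovery

Theorem 3.3 has no analogue for a worst-case signal in the range of $G$. In particular, it cannot be derived from a restricted isometry property on $D$.

**Proposition 4.1.** *Let $k\ge2$, $\mu\ge12k$ and $n\ge\mu k$. For every $U$, there is a $G$ satisfying (i) and (ii) with $L=4$ and $K=6$ that has the following property. If $\sigma=0$ and $m\le\mu k/512$, then for every estimator $\tilde x$ there is a signal $x^*=G(v)$, with $\|v\|=\sqrt k$, such that*
$$\mathbb P\big[\|\tilde x-x^*\|<\sqrt k/2\big]\le2\mathrm e^{-k/96}.$$

For $\mu=12k$, this generator needs $\Omega(k^2)$ measurements in the worst case. Under its own Gaussian prior, $O(k\log^2k)$ measurements give the same accuracy.

## 5 Limitations and future work

The two sides of Theorem 1.1 differ by a factor $\log^2(\mu/\epsilon)$, and we do not know the correct power of the logarithm. The constants, and the logarithmic factors in Theorem 3.2, have not been optimized.

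The lower bounds use specially built networks. They limit what follows from coherence and distortion alone, and they do not assert that trained or random networks are hard to recover.

The upper bound uses the Gaussian latent distribution in an essential way. It would be interesting to extend it to other concentrated distributions. We also do not address the computational cost of posterior sampling.

## A The constructions and the proofs of the lower bounds

Theorems 3.1 and 3.2 come from one construction with an integer parameter $b\ge1$. The first uses $b=1$. Set
$$a=\frac1{32b},\qquad w=(192b)^2,\qquad g=\lceil k/b\rceil,$$
and assume that $k\ge w$.

### A.1 The checksums

**Lemma A.1.** *There is a $0/1$ matrix $H$, with $k$ columns and at most $k$ rows, such that:*

1. *$\|H\|\le2\sqrt w$;*
2. *$Hs$ takes at most $2^{g/8}$ values as $s$ ranges over $\{0,1\}^k$;*
3. *every nonzero $\nu\in\mathbb Z^k$ with $H\nu=0$ satisfies $\|\nu\|\ge\sqrt k/(4w)$.*

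*Proof.* Let $r=\lceil k/w\rceil\le2k/w$. In each of four independent rounds, assign the elements of $[k]$ independently and uniformly to $r$ bins.

Fix a set of size $l$, where $1\le l\le r^2/(16k)$. If no bin in a given round contains exactly one of its elements, then the set occupies at most $l/2$ bins. This has probability at most
$$\binom r{\lfloor l/2\rfloor}\Big(\frac l{2r}\Big)^l\le\Big(\frac{\mathrm el}{2r}\Big)^{l/2}.$$
The probability that this happens in all four rounds for some such set is at most
$$\sum_l\Big(\frac{\mathrm ek}l\Big)^l\Big(\frac{\mathrm el}{2r}\Big)^{2l}\le\sum_{l\ge1}\Big(\frac{\mathrm e^3}{64}\Big)^l<1.$$
Fix an outcome for which it does not happen. Split each bin into as few pieces of size at most $w$ as possible, and let the rows of $H$ be the indicators of the pieces. There are at most $4(r+k/w)\le12k/w$ rows.

Column sums equal $4$ and row sums are at most $w$, which gives (1). The number of values of $Hs$ is at most $(w+1)^{12k/w}\le2^{24k/\sqrt w}\le2^{g/8}$, which gives (2). Finally, every nonempty set of size at most $k/(16w^2)$ meets some piece in exactly one element. Such a set cannot be the support of a kernel vector, which gives (3). ∎

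### A.2 Visible and hidden features

Define the piecewise linear functions
$$\phi(t)=\min\Big\{1,\Big(\frac{t+a}{2a}\Big)_+\Big\},\qquad \omega(t)=\operatorname{sign}(t)\operatorname{dist}\big(|t|,\{0\}\cup[a,1/a]\big).$$
Their Lipschitz constants are $1/(2a)$ and $1$. The *visible features* are
$$F(z)=\big(|z|,\ \omega(z),\ H\phi(z)\big),$$
and there are at most $3k$ of them.

Partition $[k]$ into $g$ groups of size at most $b$. For each group $\Gamma$ and each $v\in\{0,1\}^\Gamma$, define the *hidden feature*
$$\Theta_{\Gamma,v}(z)=\Big(\min_{j:\,v_j=1}\phi(z_j)-\max_{j:\,v_j=0}\phi(z_j)\Big)_+,$$
where $\min\emptyset=1$ and $\max\emptyset=0$. There are at most $g2^b$ hidden features. Equivalently,
$$\Theta_{\Gamma,v}(z)=\operatorname{Leb}\big\{t\in(0,1):\ \mathbf 1\{\phi(z_j)>t\}=v_j\text{ for all }j\in\Gamma\big\}.\tag{A.1}$$

**Lemma A.2.** *There is a universal constant $C_0\ge192$ such that the following holds with $\beta=C_0b^3$. For any $z,z'$, put $f=\|F(z)-F(z')\|$ and $h=\|\Theta(z)-\Theta(z')\|$. Then*
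$$f+h\le\beta\|z-z'\|,\qquad\|z-z'\|\le\beta\max\{f,h\},\tag{A.2}$$
$$\|\Theta(z)-\Theta(z')\|_\infty\le\beta\max\{f,\,h/\sqrt k\}.\tag{A.3}$$

*Proof.* Write $d=\phi(z)-\phi(z')$.

*1. The hidden features.* By (A.1), at most $b+1$ features of a group are nonzero at any point, and $\sum_v\Theta_{\Gamma,v}(z)\,v=\phi(z)_\Gamma$. Within a group, $\Theta(z)-\Theta(z')$ therefore has at most $4b$ nonzero entries. Each has magnitude at most $\min\{1,2\|d_\Gamma\|\}$, and their absolute values sum to at least $\|d_\Gamma\|/\sqrt b$. Summing squares over the groups gives
$$\frac{\|d\|}{2b}\le h\le4\sqrt b\,\|d\|,\qquad\|\Theta(z)-\Theta(z')\|_\infty\le\min\{1,2\|d\|\}.\tag{A.4}$$
Since $\|d\|\le\|z-z'\|/(2a)$ and $\|H\|\le384b$, the first inequality in (A.2) follows.

*2. Rounding.* We claim that some $\nu\in\{-1,0,1\}^k$ satisfies
$$\|d-\nu\|\le2f/a,\qquad\|z-z'\|\le3f+2\|\nu\|/a.\tag{A.5}$$
Let $f_j=\max\{||z_j|-|z_j'||,\ |\omega(z_j)-\omega(z_j')|\}$, so that $\sum_jf_j^2\le f^2$. If $z_jz_j'\ge0$, then $|z_j-z_j'|\le f_j$, and we take $\nu_j=0$.

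Suppose that $z_j>0>z_j'$, the remaining case being symmetric. Then $\omega(z_j')\le0\le\omega(z_j)$, so $\omega(z_j)\le f_j$. Hence some $\rho\in\{0\}\cup[a,1/a]$ satisfies $|z_j-\rho|\le f_j$ and $|z_j'+\rho|\le2f_j$. Take $\nu_j=\phi(\rho)-\phi(-\rho)$, which is $0$ if $\rho=0$ and $1$ otherwise.

In every case $|d_j-\nu_j|\le3f_j/(2a)$ and $|z_j-z_j'|\le3f_j+2|\nu_j|/a$. This proves (A.5). Together with (A.4), it gives
$$\|\nu\|\le2bh+2f/a\le Cb\max\{f,h\},\tag{A.6}$$
and the second inequality in (A.2) follows.

*3. The entrywise bound.* There are three cases.

- If $\nu=0$, then $\|\Theta(z)-\Theta(z')\|_\infty\le2\|d\|\le4f/a$.
- If $H\nu\ne0$, then integrality gives $1\le\|H\nu\|\le\|Hd\|+\|H\|\|d-\nu\|\le Cb^2f$.
- If $\nu\ne0$ and $H\nu=0$, then Lemma A.1 and (A.6) give $1\le4w\|\nu\|/\sqrt k\le Cb^3\max\{f,h\}/\sqrt k$.

Since the left side of (A.3) is at most $1$, each case implies (A.3). ∎

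### A.3 The generator

Assume the hypotheses of Theorem 3.1, and suppose that $b$ satisfies
$$\beta^2\le K,\qquad4\beta^6g2^b\le\mu K^2.\tag{A.7}$$
Then $k\ge K^2\ge w$, as was assumed above. Put
$$\kappa=K/\beta^2\in[1,\sqrt k],\qquad q_1=\lceil n/\mu\rceil,\qquad q_2=\lceil n\beta^6/(\mu K^2)\rceil.$$
Let $UG(z)$ consist of $q_1$ copies of $\beta\kappa F(z)/\sqrt{q_1}$, followed by $q_2$ copies of $\beta\Theta(z)/\sqrt{q_2}$, followed by zeros. We call the first two blocks the visible rows and the hidden rows.

Since $n\ge\mu K^2$, each ceiling at most doubles its argument. There are thus at most $6kn/\mu\le n/2$ visible rows and, by (A.7), at most $n/2$ hidden rows. So $G$ is well defined. It is a ReLU network, because ReLUs compute minima, maxima and univariate continuous piecewise linear functions exactly.

By construction,
$$\|G(z)-G(z')\|^2=\beta^2(\kappa^2f^2+h^2),$$
so (A.2) gives (3.1). To check (i), let $x=U(G(z)-G(z'))$. In a visible row, $nx_i^2\le(n/q_1)\|x\|^2\le\mu\|x\|^2$. In a hidden row, (A.3) and $\kappa\le\sqrt k$ give
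$$nx_i^2\le\frac{n\beta^4}{q_2\kappa^2}\max\{\kappa f,h\}^2\le\frac{n\beta^6}{q_2K^2}\|x\|^2\le\mu\|x\|^2 .$$

### A.4 Proofs of Theorems 3.1 and 3.2

Let $x^*=G(Z)$ with $Z\sim\mathcal N(0,I_k)$. The sign vector $s=(\mathbf 1\{Z_j>0\})_j$ is uniform on $\{0,1\}^k$ and independent of $|Z|$. Let
$$\Lambda=\{j:a\le|Z_j|\le1/a\}.$$
Each index lies outside $\Lambda$ independently, with probability at most $a+a^2\le1/(16b)$. By (2.2), $|\Lambda^c|\le g/8$ except with probability $\mathrm e^{-g/48}$.

We give the estimator $|Z|$, $s_{\Lambda^c}$ and $Hs$ as side information. This determines $Z_j$ for $j\notin\Lambda$. For $j\in\Lambda$ we have $\omega(Z_j)=0$ and $\phi(Z_j)=s_j$. It follows that $\phi(Z)-s$ is known, hence so is $H\phi(Z)$, and hence so is every visible row.

**Lemma A.3.** *Fix $|Z|$ with $|\Lambda^c|\le g/8$, and fix all randomness of the sampling scheme and the estimator. Suppose that for each value of $(s_{\Lambda^c},Hs)$, at most $N$ sequences of measurement values can occur. Then*
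$$\mathbb P_s\big[\|\tilde x-x^*\|\le a^2\sqrt k\big]\le N\,2^{3g/8-k}.$$

*Proof.* The side information and the measurements partition the $2^k$ sign vectors into at most $2^{g/4}N$ classes, and $\tilde x$ is constant on each class.

Suppose the estimator succeeds on two members of one class. By (3.1), their latent vectors are within distance $2a^2\sqrt k$. Their signs differ only on $\Lambda$, and each difference contributes at least $4a^2$ to the squared distance. So their Hamming distance is at most $a^2k$. The number of successes in each class is therefore at most
$$(\mathrm e/a^2)^{a^2k}\le\mathrm e^{2ak}\le2^{g/8}.\qquad∎$$

*Proof of Theorem 3.1.* Take $b=1$, so that $g=k$, $\beta=C_0$ and $a^2=2^{-10}$. Condition (A.7) holds once $K\ge C_0^3$. The hidden features are $\phi(z_j)$ and $1-\phi(z_j)$. The functions $|\cdot|$, $\omega$ and $\phi$ have all their breakpoints among the seven points $0,\pm a/2,\pm a,\pm1/a$. Hence eight ReLUs per latent coordinate, in one hidden layer, suffice.

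There are at most $4C_0^6kn/(\mu K^2)$ hidden rows. If $m\le\mu K^2/(64C_0^6)$, the expected number sampled is at most $k/16$. By (2.2), at most $k/8$ are sampled, except with probability $\mathrm e^{-k/48}$.

Given $|Z|$, each hidden row takes at most two values. So Lemma A.3 applies with $N=2^{k/8}$, and the success probability is at most $2^{-k/2}+2\mathrm e^{-k/48}\le3\mathrm e^{-k/48}$. ∎

*Proof of Theorem 3.2.* Let $b$ be the largest integer satisfying the second inequality in (A.7), where $\beta$ and $g$ depend on $b$. Since $K\ge C$, we have $b\ge4$. Since $2^b\le\mu K^2\le\mu^2$, we have $b\le C\log\mu$. The hypothesis $K\ge C\log^6\mu$ now gives the first inequality in (A.7). Maximality of $b$ gives
$$m_0:=g2^{b-4}\ge c\mu K^2/\log^{18}\mu.$$

Consider a scheme that reads $m_0$ rows. By (A.1), $\Theta_{\Gamma,v}(Z)$ is a quantity determined by the side information, multiplied by the bit
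$$\mathbf 1\{s_j=v_j\text{ for all }j\in\Gamma\cap\Lambda\}.$$
Once this bit equals $1$ for some query in a group, all later answers in that group are determined.

Record a $1$ for the first such query in each group, and a $0$ for every other query. Given the side information, this record determines all queries and answers, by induction on time. It is a binary string of length $m_0$ with at most $g$ ones. Since $k\ge b^2$, we have $bg\le k+g$, so the number of records is at most
$$(\mathrm em_0/g)^g=(\mathrm e/16)^g2^{bg}\le2^{k-g}.$$
By Lemma A.3, the probability of error at most $a^2\sqrt k$ is at most $2^{-5g/8}+\mathrm e^{-g/48}$. The theorem follows from $a\ge c/\log\mu$ and $g\ge ck/\log\mu$. ∎

### A.5 Proof of Proposition 4.1

By the Gilbert–Varshamov bound, there is a set $\mathcal C\subseteq\{\pm1\}^k$ with $|\mathcal C|\ge\mathrm e^{k/8}$ whose points are at Euclidean distance at least $\sqrt k$ from one another. Define
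$$\Theta(z)=\sum_{v\in\mathcal C}\Big(1-\frac{2\|z-v\|}{\sqrt k}\Big)_+v,\qquad F(z)=z-\Theta(z).$$
The summands are supported on balls with disjoint interiors. So $\Theta$ is $2$-Lipschitz, and each of its coordinates is $2/\sqrt k$-Lipschitz.

Put $q_1=\lceil n/\mu\rceil$ and $q_2=\lceil8n/(\mu k)\rceil$. Let $UG(z)$ consist of $q_1$ copies of $F(z)/\sqrt{q_1}$, then $q_2$ copies of $\Theta(z)/\sqrt{q_2}$, then zeros. The two blocks have at most $n/6$ and $16n/\mu\le2n/3$ rows, so they fit. We have
$$\tfrac12\|z-z'\|^2\le\|G(z)-G(z')\|^2\le13\|z-z'\|^2,$$
which gives (ii). The coherence is at most $\max\{n/q_1,\,8n/(kq_2)\}\le\mu$.

Now let $v$ be uniform on $\mathcal C$. Then $F(v)=0$, and each row of the second block reveals one sign of $v$. The expected number of such rows sampled is at most $k/32$. By (2.2), at most $k/16$ are sampled, except with probability $\mathrm e^{-k/96}$. The points $G(v)$ are $\sqrt k$-separated, so the average success probability is at most $2^{k/16}\mathrm e^{-k/8}+\mathrm e^{-k/96}\le2\mathrm e^{-k/96}$. ∎

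## B Proof of Theorem 3.3

The proof has three parts. We first bound the mean squared error under any conditioning of probability at least $\delta$. We then build an estimator that succeeds with high probability. Finally, we transfer its guarantee to posterior sampling.

Replacing $G$ by $UG/(\eta+\sigma)$, we may assume that $U=I$ and $\eta+\sigma=1$. Note that $\mu\ge k\ge2$. Let $Z\sim\mathcal N(0,I_k)$ and $\xi\sim\mathcal N(0,I_n)$ be independent, and set
$$X=G(Z)+\sigma\xi/\sqrt n.$$
When $\mathcal R=\mathcal P$, observing (1.1) is equivalent to observing $S$ and $(X_i)_{i\in S}$.

By (2.1), the event $E_0=\{\|Z\|\le3\sqrt k,\ \|\xi\|\le3\sqrt n\}$ has probability at least $1-2\mathrm e^{-2k}\ge1-\delta$. On $E_0$ we have $\|X-G(Z)\|\le3$. By (3.2), any two outcomes in $E_0$ therefore satisfy
$$(L/K)\|Z-Z'\|\le\|X-X'\|+7.\tag{B.1}$$
Let $i_1,i_2,\dots$ be independent uniform indices in $[n]$, independent of $(Z,\xi)$, and write $O_t=(i_l,X_{i_l})_{l\le t}$.

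### B.1 Decay of information across scales

**Proposition B.1.** *Let $E\subseteq E_0$ be an event depending only on $(Z,\xi)$, with $\mathbb P(E)\ge\delta$. Under $\mathbb Q=\mathbb P(\cdot\,|E)$,*
$$\operatorname{mmse}(X|O_t)\le36\qquad\text{for all }t\ge C\mu K^2\lambda^2.$$

*Proof.* If $\mu L^2\le1$, then $\|X-G(0)\|\le6$ on $E_0$ and the claim is immediate. Otherwise, let $J=\lceil\log_2(\mu L^2)\rceil$, so that $1\le J\le4\lambda$.

For $0\le j<J$, introduce auxiliary observations
$$Y_j=Z+2^{-j/2}g_j,$$
where the $g_j$ are standard Gaussian vectors, independent of each other and of everything else. This independence also holds under $\mathbb Q$. Under $\mathbb P$, for $0\le j\le J$, the law of $Z$ given $Y_{<j}$ is $\mathcal N(\zeta_j,2^{-j}I)$, where $\zeta_j$ is a function of $Y_{<j}$.

From now on, expectations and informations refer to $\mathbb Q$ unless marked otherwise. Define
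$$V_j(t)=\operatorname{mmse}(X|O_t,Y_{<j}),\qquad I_j(t)=I(Z;Y_j|O_t,Y_{<j}),\qquad\Phi_j(t)=(L/K)^22^{-j}I_j(t).$$
Our goal is to bound $V_0(t)$, which is nonincreasing in $t$.

*1. The finest scale.* Under $\mathbb P$, the variable $\chi=2^J\|Z-\zeta_J\|^2$ is chi-squared with $k$ degrees of freedom, so $\mathbb E_{\mathbb P}\mathrm e^{\chi/4}=2^{k/2}$. Since $\mathbb Q\le\mathbb P/\delta$, Jensen's inequality gives $\mathbb E\chi\le4\log(2^{k/2}/\delta)\le6k$. Using $G(\zeta_J)$ to estimate $X$, we obtain
$$V_J(t)\le18+12kL^22^{-J}\le30.\tag{B.2}$$

*2. The error bounds the information.* Take two conditionally independent copies of $(Z,X)$ given $(O_t,Y_{<j})$. By (B.1),
$$\operatorname{mmse}(Z|O_t,Y_{<j})=\tfrac12\mathbb E\|Z-Z'\|^2\le(K/L)^2\big(2V_j(t)+49\big).$$
Hence (2.3) gives
$$\Phi_j(t)\le V_j(t)+25.\tag{B.3}$$

*3. The effect of one measurement.* Fix $t$ and $j<J$, and write $\mathcal F=(O_t,Y_{<j})$. Since $g_j$ is independent of $(Z,X_i,\mathcal F)$, the chain rule gives
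$$I_j(t)=I(Z,X_i;Y_j|\mathcal F)=I(X_i;Y_j|\mathcal F)+I(Z;Y_j|\mathcal F,X_i).$$
Averaging over the independent index $i=i_{t+1}$, we get
$$I_j(t)-I_j(t+1)=\frac1n\sum_{i=1}^nI(X_i;Y_j|\mathcal F).\tag{B.4}$$
In particular, $\Phi_j$ is nonincreasing.

*4. The loss of information bounds the error.* Let $s_j^2=\mu L^22^{-j}$, which is at least $1\ge\sigma^2$. By (i), each function $\sqrt n\,G_i$ is $\sqrt\mu L$-Lipschitz. Thus, under $\mathbb P$ and given $Y_{<j}$, the variable $\sqrt nX_i$ is a $\sqrt2s_j$-Lipschitz function of a standard Gaussian vector.

Put $r_j^2=8\lambda s_j^2$ and write
$$X_i=\mathbb E_{\mathbb P}[X_i|Y_{<j}]+X_i^{\mathrm b}+X_i^{\mathrm r}.$$
Here $X_i^{\mathrm b}$ is $X_i-\mathbb E_{\mathbb P}[X_i|Y_{<j}]$ clipped to $[-r_j/\sqrt n,\,r_j/\sqrt n]$, and $X_i^{\mathrm r}$ is the remainder. By (2.1) and the definition of $\lambda$,
$$\sum_i\mathbb E(X_i^{\mathrm r})^2\le\frac1\delta\int_0^\infty4u\,\mathrm e^{-(r_j+u)^2/(4s_j^2)}\,du\le\frac{8s_j^2\mathrm e^{-2\lambda}}\delta\le2^{-j}.\tag{B.5}$$

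Let $\Delta f=\mathbb E[f|\mathcal F,Y_j]-\mathbb E[f|\mathcal F]$. This operator is an orthogonal projection in $L^2(\mathbb Q)$. It annihilates functions of $Y_{<j}$, and
$$V_j(t)-V_{j+1}(t)=\sum_i\mathbb E(\Delta X_i)^2\le2\sum_i\mathbb E(\Delta X_i^{\mathrm b})^2+2\sum_i\mathbb E(X_i^{\mathrm r})^2.$$
Apply (2.4) and (B.4) to the first sum, and (B.5) to the second. This gives
$$V_j(t)-V_{j+1}(t)\le4r_j^2\big(I_j(t)-I_j(t+1)\big)+2^{1-j}=T\big(\Phi_j(t)-\Phi_j(t+1)\big)+2^{1-j},$$
where $T=32\lambda\mu K^2$ does not depend on the scale $j$. Summing over scales and using (B.2),
$$V_j(t)\le34+T\sum_{l=j}^{J-1}\big(\Phi_l(t)-\Phi_l(t+1)\big).\tag{B.6}$$

*5. Exponential decay.* Split $\Phi_j=\Phi_j^-+\Phi_j^+$, where $\Phi_j^-=\min\{\Phi_j,60\}$. Both parts are nonnegative and nonincreasing. Call a time $t$ *good* if
$$T\sum_j\big(\Phi_j^-(t)-\Phi_j^-(t+1)\big)\le1.$$
At most $60JT$ times are not good. At a good time, (B.3) and (B.6) give
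$$\Phi_j^+(t)\le T\sum_{l\ge j}\big(\Phi_l^+(t)-\Phi_l^+(t+1)\big).$$
Multiply by $2^j$ and sum over $j$. The nonincreasing potential $\Psi=\sum_j2^j\Phi_j^+$ then satisfies $\Psi(t)\le2T(\Psi(t)-\Psi(t+1))$. Using (B.6) once more, we have at every good time
$$\Psi(t+1)\le\mathrm e^{-1/(2T)}\Psi(t),\qquad V_0(t)\le35+T\Psi(t).$$

It remains to bound $\Psi(0)$. Since $\|Z\|\le3\sqrt k$ under $\mathbb Q$, (2.3) gives $I_j(0)\le9k2^{j-1}$. Therefore $T\Psi(0)\le288\lambda\mu^3L^4\le\mathrm e^{C\lambda}$. After $CT\lambda$ good times we have $T\Psi\le1$, and at the next good time $V_0\le36$. This occurs by time $60JT+CT\lambda\le C\mu K^2\lambda^2$. ∎

### B.2 An estimator that succeeds with high probability

*A short list of candidates.* Let $t=\lceil C\mu K^2\lambda^2\rceil$. In the setting of Proposition B.1, Markov's inequality shows that $\mathbb E_{\mathbb Q}[X|O_t]$ is within distance $9$ of $X$ with $\mathbb Q$-probability at least $1/2$. When this happens, it is within distance $12$ of $G(Z)$. A nearest point to it in $\operatorname{supp}\mathcal P$ is then within distance $24$ of $G(Z)$.

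Take $R=\lceil\log_2(1/\delta)\rceil$ consecutive batches of $t$ indices. We define candidates $x_1,\dots,x_R\in\operatorname{supp}\mathcal P$ and sets $E_0\supseteq E_1\supseteq\dots\supseteq E_R$ of values of $(Z,\xi)$, where $E_r$ depends only on the indices in the first $r$ batches. Let $\pi_r$ be the Gaussian measure of $E_r$.

If $\pi_{r-1}\ge\delta$, let $x_r$ be the estimate just described, computed with $E=E_{r-1}$ from batch $r$. Otherwise let $x_r=G(0)$. Let $E_r$ be the part of $E_{r-1}$ on which $\|x_r-G(Z)\|>24$. Batch $r$ is independent of the earlier batches, so
$$\mathbb E\big[\pi_r\mathbf 1\{\pi_r\ge\delta\}\big]\le\tfrac12\,\mathbb E\big[\pi_{r-1}\mathbf 1\{\pi_{r-1}\ge\delta\}\big].$$
Hence $\mathbb E\pi_R\le\delta+2^{-R}\le2\delta$. Under $\mathbb P$, some candidate is therefore within distance $24$ of $G(Z)$, except with probability $3\delta$.

*Selecting a candidate.* Let $S'$ be an independent Bernoulli subset of $[n]$ with rate $m/(2n)$, and put $\|v\|_*^2=(2n/m)\sum_{i\in S'}v_i^2$.

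For fixed $v\in D$, this is a sum of independent terms in $[0,2\mu\|v\|^2/m]$, with total mean $\|v\|^2$. By Chernoff's inequality, all $R$ vectors $v=x_r-G(Z)$ satisfy
$$\|v\|/2\le\|v\|_*\le2\|v\|,$$
except with probability $2R\mathrm e^{-cm/\mu}\le\delta$. For the noise, we have
$$\mathbb E\exp\Big(\tfrac14\sum_{i\in S'}\xi_i^2\Big)=\Big(1+\frac{m(\sqrt2-1)}{2n}\Big)^n\le\mathrm e^{m/4}.$$
So $\|X-G(Z)\|_*\le2$, except with probability $\mathrm e^{-m/4}\le\delta$.

Let $\tilde x$ be a candidate minimizing $\|X-x_r\|_*$. On these events $\|X-\tilde x\|_*\le50$, and hence $\|\tilde x-G(Z)\|\le104$.

*Using only the sample $S$.* We may realize $S$ as $S'\cup S''$, where $S''$ is an independent Bernoulli set with rate $m/(2n-m)$. We may in turn realize $S''$ as the first $N$ distinct values among $i_1,i_2,\dots$, where $N$ is an independent binomial variable of mean at least $m/2$.

By (3.3), $m\ge4Rt$. So $N\ge Rt$, except with probability $\mathrm e^{-m/16}\le\delta$, and in that case every index used above lies in $S$. Otherwise we output $G(0)$. The variables $S'$, $N$ and $(i_l)$ are independent of $(Z,\xi)$, so an estimator can draw them from their conditional law given $S$. We have thus built a randomized estimator $\tilde x(y,A)$ with
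$$\mathbb P\big[\|\tilde x-G(Z)\|>104\big]\le6\delta.$$

### B.3 Passing to posterior sampling

Suppose first that $\mathcal R=\mathcal P$. Given $(y,A)$, the vectors $x^*$ and $\hat x$ have the same law, and each is independent of $\tilde x$. So $(\hat x,\tilde x)$ and $(x^*,\tilde x)$ have the same law, and the triangle inequality gives
$$\mathbb P\big[\|\hat x-x^*\|>208\big]\le12\delta.\tag{B.7}$$

If $\mathcal R\ne\mathcal P$, then $\sigma>0$, and we change measure as in [1, 3]. By Markov's inequality, $x^*\sim\mathcal R$ can be coupled with $x\sim\mathcal P$ so that $\|x^*-x\|\le\sigma/(2\sqrt{mn})$, except with probability $\delta$.

Fix such a pair and fix $A$. Since $\|A\|\le\sqrt{n/m}$, the means $Ax^*$ and $Ax$ differ by $s\le1/(2\sqrt m)$ noise standard deviations. Under the law of $Ax^*+e$, its log-likelihood ratio against the law of $Ax+e$ has distribution $\mathcal N(s^2/2,s^2)$. This exceeds $1$ with probability at most $\mathrm e^{-m}\le\delta$. Outside that event the likelihood ratio is less than $3$.

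Since $\|x^*-x\|\le1$, averaging over the coupling and over $A$, and using (B.7), gives
$$\mathbb P\big[\|\hat x-x^*\|\ge210\big]\le2\delta+3\cdot12\delta=38\delta.$$
Undoing the normalization $\eta+\sigma=1$ completes the proof. ∎
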